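# One Trembling Hand Is Enough: One-Sided Quasi-Perfect Strategies Are Quasi-Perfect

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum extensive-form games, trembling-hand refinements select Nash equilibria that keep playing well after a mistake. The one-sided quasi-perfect equilibrium of Farina and Sandholm lets only the opponent of a "machine" player tremble. It is cheaper to compute than the classical quasi-perfect equilibrium (QPE), and they proved that it is a Nash equilibrium. In this paper, we show that the machine gives up nothing for that saving. In sequence form, its one-sided QPE strategies are *exactly* its two-sided QPE strategies, and any two such strategies, one for each player, belong to a common QPE. We characterize these strategies by a dominance condition that involves no trembles. We also show that they are exactly the one-sided extensive-form perfect strategies, and that each is payoff-equivalent to a strategy in a two-sided extensive-form perfect equilibrium. Finally, we give polynomial-time algorithms to recognize these strategies, to improve any other strategy to one of them, and to complete a pair of them to a QPE. Choosing the best one against a given opponent is NP-hard.

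## 1 Introduction

A Nash equilibrium strategy secures the value of a zero-sum game, but it may waste an opponent's mistakes. As a small example, let Player 1 secretly choose L or R. Player 2 either stays out and pays 0, or enters and chooses l or r. After entry, L earns 2 against both moves, while R earns 1 against l and 3 against r. Both L and R are undominated equilibrium strategies. Yet R is justified only by the hope that an opponent who has erred once will err again. The *quasi-perfect equilibrium (QPE)* of van Damme [19] selects L.

QPE makes both players tremble. Farina and Sandholm [5] observed that a machine has no reason to tremble, and introduced the *one-sided QPE*, in which only the other, "imperfect" player does. The trembling magnitude then appears only in the objective of the associated linear program, which made computation faster and more stable in their experiments. Their Theorem 1 states that every one-sided QPE is a Nash equilibrium. They asked what form of sequential rationality the concept satisfies, and left open the theory of one-sided *extensive-form perfect equilibrium (EFPE)*. Later work treats one-sided QPE as a separate refinement [6, 7] and uses one-sided trembles in subgame solving [12].

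In this paper, we determine exactly what one-sided QPE guarantees. We call the sequence form of a strategy its *plan*. A plan specifies behavior everywhere except at information sets that the player's own moves exclude, which a machine never reaches.

- **One-sided QPE plans are exactly the QPE plans** (Theorem 1). They are also exactly the one-sided EFPE plans, and exactly the *sequentially undominated* plans, a notion that we introduce. Moreover, QPE plans are interchangeable, so each player's plan can be computed separately.
- **Each such plan is payoff-equivalent to an EFPE plan** (Theorem 2). So, for an individual player in a zero-sum game, quasi-perfection refines perfection up to payoff equivalence, even though the two sets of equilibria can be disjoint.
- **Recognition, improvement, and completion take polynomial time** (Theorem 3), whereas optimization is NP-hard (Proposition 1).

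The closest structural result is by Gatti, Gilli, and Marchesi [8], who extend the perturbation of Miltersen and Sørensen [15] to describe all QPEs as limits of equilibria of games in which *both* players are perturbed. In matrix games, perfect equilibria are known to be the pairs of undominated optimal strategies [20]. Theorem 1 extends that fact to game trees, where the example above shows that ordinary dominance is too weak.

On the computational side, polynomial-time algorithms find *one* quasi-perfect [15], extensive-form perfect [3, 4], normal-form proper [14, 22], or extensive-form proper [7] equilibrium of a zero-sum game. They do not test or extend a given plan. Gatti, Gilli, and Panozzo [9] verify two-player QPEs in polynomial time when the entire behavioral profile is given. When only plans are given, they prove NP-hardness for subgame perfect and sequential equilibrium in general two-player games, and conjecture it for QPE. Theorem 3 shows that the zero-sum case of that QPE problem is in P.

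## 2 Extensive-form games

We consider finite two-player zero-sum games with perfect recall, in which nature's moves have positive probability. Player 1 is the machine unless stated otherwise. Let $\Sigma_i$ be the set of sequences of Player $i$. It consists of the empty sequence $\varnothing$ and the pairs $Ia$ of an information set $I$ and an action $a$ at $I$. We write $p(I)=p(Ia)$ for the player's sequence leading to $I$, $\preceq$ for the prefix order, and $|\sigma|$ for the length of $\sigma$. Let $D\ge1$ bound all lengths, and let $B\ge2$ bound the number of actions at an information set.

A *strategy* $\pi$ gives a distribution over the actions at each of the player's information sets. Its *plan* assigns to each sequence the product of the probabilities along it. The plans of the two players form polytopes [21]
$$X=\{x\ge0:F_1x=f_1\},\qquad Y=\{y\ge0:F_2y=f_2\},$$
where the equations say that $y[\varnothing]=1$ and $\sum_a y[Ia]-y[p(I)]=0$, and likewise for $x$. We identify a positive plan with the unique fully mixed strategy that induces it. Player 2 pays $u(x,y)=x^\top Ay$ to Player 1. Plans $x,z\in X$ are *payoff-equivalent* if $u(x,y)=u(z,y)$ for all $y\in Y$.

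For $x\in X$, define Player 2's continuation values from the leaves up by
$$q_x[\sigma]=(A^\top x)[\sigma]+\sum_{I:\,p(I)=\sigma}\min_a q_x[Ia].\tag{1}$$
Put $r_x[Ia]=q_x[Ia]-\min_b q_x[Ib]\ge0$ and $r_x[\varnothing]=q_x[\varnothing]$. We call $Ia$ a *mistake against $x$* if $r_x[Ia]>0$. Multiplying (1) by $y[\sigma]$, summing, and using $y[p(I)]=\sum_a y[Ia]$ gives the standard regret decomposition (compare [23])
$$u(x,y)=r_x^\top y\qquad\text{for all }y\in Y.\tag{2}$$
Hence $y$ is a best response to $x$ if and only if it vanishes on all mistakes against $x$. Every definition and statement that we give for one player applies to the other after replacing $A$ by $-A^\top$.

## 3 Nash equilibrium and its refinements

The plans of Nash equilibria are the saddle points of $u$ on $X\times Y$. The refinements below are defined through limits of behavioral strategies. By compactness, taking limits of plans instead yields the same sets of plans.

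**3.1 Extensive-form perfect equilibrium.** For a strategy $\pi$ of Player 2, define $q_{x,\pi}$ as in (1), with each minimum replaced by the average under $\pi$. An action $Ia$ is *locally suboptimal* at $(x,\pi)$ if $q_{x,\pi}[Ia]>\min_b q_{x,\pi}[Ib]$. A fully mixed $\pi$ is an *$\epsilon$-perfect response* to $x$ if it plays each locally suboptimal action with probability at most $\epsilon$.

An EFPE is a limit point, as $\epsilon\to0^+$, of profiles of mutual $\epsilon$-perfect responses. This is Selten's concept [18, 20]. Different actions may tremble at different rates, and our results on EFPE use that freedom.

**3.2 Quasi-perfect equilibrium.** A fully mixed strategy is an *$\epsilon$-quasi-perfect response* to $x$ if it plays each mistake against $x$ with probability at most $\epsilon$. A QPE is a limit point, as $\epsilon\to0^+$, of profiles of mutual $\epsilon$-quasi-perfect responses. A QPE always exists, and every QPE is the strategy profile of a sequential equilibrium [11, 19].

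The definition in [5] asks instead that, from every information set, each pure continuation using only actions of probability at least $\epsilon$ be optimal. By (2), for $\epsilon\le1/B$ this says that each mistake has probability less than $\epsilon$. The limit points are therefore the same.

**3.3 One-sided refinements.** The first concept below is from [5]. The second is its analogue for perfection.

**Definition 1.** *A* one-sided QPE *is a limit point, as $\epsilon\to0^+$, of profiles in which Player 1 plays a best response and Player 2 plays an $\epsilon$-quasi-perfect response. A* one-sided EFPE *is defined in the same way with $\epsilon$-perfect responses.*

## 4 One-sided and two-sided quasi-perfection

**4.1 Definition and preliminary considerations.** We measure a plan by what it secures when the opponent is forced to follow a given sequence and plays optimally otherwise. The *guarantee* of $x\in X$ at $\sigma\in\Sigma_2$ is
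$$g_x[\sigma]=\min\{u(x,y):y\in Y,\ y[\sigma]=1\}=\sum_{\tau\preceq\sigma}r_x[\tau].\tag{3}$$
The second equality follows from (2): the constraint forces $y[\tau]=1$ for $\tau\preceq\sigma$, and all other mistakes can be avoided. Each guarantee is a concave function of $x$.

**Definition 2** (Sequential dominance)**.** *A plan $z$* sequentially dominates *$x$ if $g_z\ne g_x$, and $g_z[\sigma]>g_x[\sigma]$ at every $\preceq$-minimal sequence $\sigma$ at which the two guarantees differ.*

So, along each line of play of the opponent, the first change in the guarantee must be a gain. The plan $z$ may do worse after that. A sequentially undominated plan is optimal, as the case $\sigma=\varnothing$ shows, and it is not weakly dominated. In the example of Section 1, L sequentially dominates R, since it raises the guarantee after entry from 1 to 2.

**4.2 One-sided QPEs as two-sided QPEs.** Our main result is the following. Its proof is in Appendices A and B.

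**Theorem 1.** *In a two-player zero-sum game with perfect recall, the following are equivalent for a plan $x\in X$.*

*(a) $x$ is the machine's plan in a one-sided QPE.*

*(b) $x$ is Player 1's plan in a two-sided QPE.*

*(c) $x$ is the machine's plan in a one-sided EFPE.*

*(d) $x$ is sequentially undominated.*

*Let $Q_1$ be the set of these plans, and let $Q_2$ be the corresponding set for Player 2. Then the set of pairs of plans of QPEs is exactly $Q_1\times Q_2$.*

For the machine's strategy, this raises the conclusion of [5, Theorem 1] from Nash equilibrium to QPE. Since (b) also implies (a), no stronger conclusion about its plan is possible. The theorem answers the question about sequential rationality as well, without weakening that notion.

**Corollary 1.** *Take one-sided QPE strategies for the two players, each obtained with that player as the machine. Each can be changed, only at information sets excluded by its own moves, so that together they form a QPE, and hence a sequential equilibrium.*

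For instance, in the poker river endgame of [5, Table 1], the two-sided computation failed for Player 1, while the one-sided computation succeeded for both players. By Corollary 1, those two one-sided solutions are the plans of an exact two-sided QPE.

The main step of the proof concerns four games: the unperturbed game, the two games in which one player trembles, and the game in which both do. For small trembles, each half of a solution of the last game also solves the game in which only that player trembles. The prescribed plans can then be mixed with that solution without disturbing any incentive.

**4.3 One-sided QPEs as two-sided EFPEs.** In an EFPE, a player also guards against its own future errors. The machine can meet this requirement too, with no change in its payoff against any opponent. The proof is in Appendix C.

**Theorem 2.** *For every $x\in Q_1$ there is a profile that is both an EFPE and a one-sided QPE, and in which Player 1's plan is payoff-equivalent to $x$.*

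**4.4 A word of caution: Plans are not profiles.** The following game, a zero-sum relative of an example of Mertens [13], shows that the qualifications in both theorems are needed. Without observing the other, each player chooses $a$ or $b$, and after $a$ chooses $c$ or $d$. The payoffs to Player 1, the row player, are:

| | $ac$ | $ad$ | $b$ |
|---|---|---|---|
| $ac$ | 0 | 2 | 0 |
| $ad$ | −2 | 0 | −1 |
| $b$ | 0 | 1 | 0 |

The game is symmetric and $ac$ weakly dominates every other plan, so $Q_1=Q_2=\{ac\}$.

- *Theorem 1 does not extend to the imperfect player's strategy.* The plan $ac$ is always a best response, and $b$ is not a mistake against it. So there is a one-sided QPE with plans $(ac,b)$, although $b\notin Q_2$.
- *Theorem 2 cannot be applied to both players at once.* Let Player $i$ play $a$ with probability $\alpha_i\in(0,1)$, and then $d$ with probability $\delta_i\in(0,1)$. Player 1's advantage from $a$ over $b$ is $\alpha_2\delta_2-(1+\alpha_2)\delta_1$. It is nonnegative only if $\delta_2>2\delta_1$. By symmetry, $a$ is locally suboptimal for at least one player, so no EFPE has plans $(ac,ac)$.
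- *The converse of Theorem 2 fails.* By the same calculation, in every EFPE some player uses $b$, which is not payoff-equivalent to $ac$.
- *Payoff equivalence cannot be replaced by equality.* Keep only the first column, which gives a familiar one-player example [10]. Then $ac\in Q_1$, but every EFPE plays $b$.

## 5 Computation of quasi-perfect plans

Condition (d) involves no limit, so it can be tested with ordinary linear programs. In this section, games are given as explicit trees and all inputs are rational. Proofs are in Appendix D.

**5.1 Recognition, improvement, and completion.** Given $x\in X$, start from the empty set $S_{-1}$. For $k=0,1,\dots$ put
$$\begin{aligned}
T_k&=\{\varnothing\}\cup\{\sigma\in\Sigma_2\setminus\{\varnothing\}:p(\sigma)\in S_{k-1}\},\\
P_k&=\{z\in X:g_z[\sigma]\ge g_x[\sigma]\text{ for all }\sigma\in T_k\},\\
S_k&=\{\sigma\in T_k:g_z[\sigma]=g_x[\sigma]\text{ for all }z\in P_k\}.
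\end{aligned}\tag{4}$$
Stop at the first $K$ with $S_K=S_{K-1}$. In words, once a guarantee can no longer be raised, the guarantees immediately after it may no longer be lowered. We will show that $x\in Q_1$ if and only if $S_K=\Sigma_2$.

**Theorem 3.** *Each of the following tasks can be done exactly in polynomial time.*

*(i) Decide whether a given plan belongs to $Q_1$, and hence whether a given pair of plans is induced by a QPE. Membership in $Q_1$ takes $O(|\Sigma_2|^2)$ linear programs, none of which contains a trembling magnitude.*

*(ii) Given $x\notin Q_1$, compute a plan in $Q_1$ that sequentially dominates $x$.*

*(iii) Given $(x,y)\in Q_1\times Q_2$, compute a QPE with plans $x$ and $y$.*

By part (ii), refinement can be run after any other solver, and its output is never worse than its input in the sense of Definition 2.

**5.2 A second word of caution: Selecting the best plan is hard.** The best Nash equilibrium plan against a known opponent is the solution of one linear program. Quasi-perfection changes this.

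**Proposition 1.** *Given a zero-sum game, a plan $y^0\in Y$, and a rational number $\theta$, it is NP-hard to decide whether some $x\in Q_1$ has $u(x,y^0)\ge\theta$. This holds even if Player 1 moves once and Player 2 moves at most twice.*

## 6 Conclusions, discussion, and future research

We showed that, in zero-sum games, removing the machine's trembles leaves its set of quasi-perfect plans unchanged. That set is the same whether the opponent's trembles are modeled by quasi-perfection or by perfection, and it has a dominance description that can be tested in polynomial time. The zero-sum assumption is essential, since one-sided QPE admits non-credible threats in general-sum games [5, Section 4.3].

Our results are theoretical, and we have not measured the running time of procedure (4). The proof of Theorem 2 uses a fixed-point argument, so we leave open whether its equilibrium can be found in polynomial time. It would also be interesting to find a quantitative form of sequential dominance that applies to approximate solvers.

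## References

[1] K. J. Arrow, E. W. Barankin, and D. Blackwell. 1953. Admissible points of convex sets. In *Contributions to the Theory of Games II*.

[2] L. Blume, A. Brandenburger, and E. Dekel. 1991. Lexicographic probabilities and equilibrium refinements. *Econometrica* 59, 1.

[3] G. Farina and N. Gatti. 2017. Extensive-form perfect equilibrium computation in two-player games. In *AAAI*.

[4] G. Farina, N. Gatti, and T. Sandholm. 2018. Practical exact algorithm for trembling-hand equilibrium refinements in games. In *NeurIPS*.

[5] G. Farina and T. Sandholm. 2021. Equilibrium refinement for the age of machines: The one-sided quasi-perfect equilibrium. In *NeurIPS*.

[6] S. Ganzfried. 2023. Observable perfect equilibrium. In *GameSec*. arXiv:2210.16506.

[7] S. Ganzfried. 2026. Polynomial-time computation of extensive-form proper equilibria in two-player zero-sum games. arXiv:2611.07089.

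[8] N. Gatti, M. Gilli, and A. Marchesi. 2020. A characterization of quasi-perfect equilibria. *Games and Economic Behavior* 122.

[9] N. Gatti, M. Gilli, and F. Panozzo. 2016. Further results on verification problems in extensive-form games. Working Paper 347, University of Milano-Bicocca.

[10] E. Kohlberg and J.-F. Mertens. 1986. On the strategic stability of equilibria. *Econometrica* 54, 5.

[11] D. M. Kreps and R. Wilson. 1982. Sequential equilibria. *Econometrica* 50, 4.

[12] O. Kubíček, V. Lisý, and T. Sandholm. 2026. Equilibrium refinements improve subgame solving in imperfect-information games. arXiv:2601.17131.

[13] J.-F. Mertens. 1995. Two examples of strategic equilibrium. *Games and Economic Behavior* 8, 2.

[14] P. B. Miltersen and T. B. Sørensen. 2008. Fast algorithms for finding proper strategies in game trees. In *SODA*.

[15] P. B. Miltersen and T. B. Sørensen. 2010. Computing a quasi-perfect equilibrium of a two-player game. *Economic Theory* 42, 1.

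[16] T. J. Schaefer. 1978. The complexity of satisfiability problems. In *STOC*.

[17] A. Schrijver. 1986. *Theory of Linear and Integer Programming*. Wiley.

[18] R. Selten. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4, 1.

[19] E. van Damme. 1984. A relation between perfect equilibria in extensive form games and proper equilibria in normal form games. *International Journal of Game Theory* 13, 1.

[20] E. van Damme. 1991. *Stability and Perfection of Nash Equilibria*. Springer.

[21] B. von Stengel. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14, 2.

[22] B. H. Zhang, I. Anagnostides, K. Fragkia, M.-F. Balcan, and T. Sandholm. 2026. The complexity of proper equilibrium in extensive-form and polytope games. arXiv:2602.10096.

[23] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. 2007. Regret minimization in games with incomplete information. In *NeurIPS*.

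## A Perturbed games

We use the minimax theorem in the following form. On a product of two nonempty polytopes, $u$ has a saddle point, and the saddle points are exactly the pairs of optimal plans.

Let $0<\epsilon\le1/B$. Call a positive vector $\ell\in\mathbb R^{\Sigma_2}$ *$\epsilon$-graded* if $\ell[\varnothing]=1$ and $\ell[\sigma]\le\epsilon\,\ell[p(\sigma)]$ for all $\sigma\ne\varnothing$. Lower bounds of this kind come from [15, 8]. Put
$$Y(\ell)=\{y\in Y:y\ge\ell\},\qquad \phi_\ell(x)=\ell^\top r_x.$$
An *$\ell$-response* to $x$ is a minimizer of $u(x,\cdot)$ on $Y(\ell)$.

For a strategy $\beta$ of Player 2, define $y=y_{\ell,\beta}$ from the root down by $y[\varnothing]=1$ and
$$y[Ia]=\ell[Ia]+\beta[Ia]\Big(y[p(I)]-\sum_b\ell[Ib]\Big).$$
By induction, $y[p(I)]\ge\ell[p(I)]\ge\sum_b\ell[Ib]$. So $y_{\ell,\beta}\in Y(\ell)$, and it is continuous in $(\ell,\beta)$. Also, for every $y\in Y(\ell)$ and $\sigma\ne\varnothing$,
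$$y[\sigma]=\ell[\sigma]\quad\Longrightarrow\quad y[\sigma]\le\epsilon\,y[p(\sigma)].\tag{5}$$

The next lemma is a form of the basic observation of [15].

**Lemma 1.** *Let $\ell$ be $\epsilon$-graded. Then $\min_{y\in Y(\ell)}u(x,y)=\phi_\ell(x)$. A plan $y\in Y(\ell)$ is an $\ell$-response to $x$ if and only if $y[\sigma]=\ell[\sigma]$ for every mistake $\sigma$ against $x$. Every $\ell$-response is an $\epsilon$-quasi-perfect response.*

*Proof.* By (2), $u(x,y)-\phi_\ell(x)=\sum_{\sigma\ne\varnothing}r_x[\sigma](y[\sigma]-\ell[\sigma])$. Every term is nonnegative on $Y(\ell)$. All terms vanish for $y_{\ell,\beta}$ when $\beta$ plays no mistake. The last claim follows from (5). □

**Lemma 2.** *Let $x^k\to x$ in $X$, let $y^k\in Y$, and let $\epsilon_k\to0^+$.*

*(i) For large $k$, every mistake against $x$ is a mistake against $x^k$.*

*(ii) If each $x^k$ is a best response or an $\epsilon_k$-quasi-perfect response to $y^k$, then $x$ is a best response to $y^k$ for large $k$.*

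*(iii) If each $y^k$ is an $\epsilon_k$-perfect response to $x^k$, then for large $k$ every mistake against $x$ is locally suboptimal at $(x^k,y^k)$.*

*Proof.* (i) The map $x\mapsto r_x$ is continuous.

(ii) Let $\sigma\ne\varnothing$ have $x[\sigma]>0$. For large $k$ we have $x^k[\sigma]>\epsilon_k$, so the last action of $\sigma$ has probability greater than $\epsilon_k$. In either case, $\sigma$ is not a mistake against $y^k$. Thus $x$ vanishes on all mistakes against $y^k$.

(iii) At each information set, the average that defines $q_{x^k,y^k}$ differs from the minimum of the same values by $O(\epsilon_k)$. Induction from the leaves gives $q_{x^k,y^k}\to q_x$. Strict inequalities between entries of $q_x$ therefore persist for large $k$. □

The following lemma splices two one-sided solutions into one QPE.

**Lemma 3.** *Let $\epsilon_k\to0^+$, and let $\ell_1^k,\ell_2^k$ be $\epsilon_k$-graded vectors for the two players. Suppose that, for every $k$:*

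- *$x$ is optimal for Player 1 on $X\times Y(\ell_2^k)$;*
- *$y$ is optimal for Player 2 on $X(\ell_1^k)\times Y$;*
- *$(x^k,y^k)$ is a saddle point on $X(\ell_1^k)\times Y(\ell_2^k)$.*

*Suppose also that the strategies $(x^k,y^k)$ converge to $(\pi_1',\pi_2')$. Put*
$$\pi_1[Ia]=\begin{cases}x[Ia]/x[p(I)]&\text{if }x[p(I)]>0,\\ \pi_1'[Ia]&\text{otherwise,}\end{cases}$$
*and define $\pi_2$ likewise from $y$ and $\pi_2'$. Then $(\pi_1,\pi_2)$ is a QPE with plans $(x,y)$.*

*Proof.* The plan $x$ maximizes $\phi_{\ell_2^k}$, and $\phi_{\ell_2^k}(z)\to g_z[\varnothing]$ for every $z$. So $x$ is optimal on $X\times Y$. The same holds for $y$, and $(x,y)$ is a saddle point on $X\times Y$.

Let $x'=\lim x^k$, and let $k$ be large. By Lemmas 1 and 2(ii), $x'$ is a best response to $y^k$. By Lemmas 1 and 2(i), $y^k$ is an $\ell_2^k$-response to $x'$. So $(x',y^k)$ is a saddle point on $X\times Y(\ell_2^k)$. Since $x$ is optimal in that game, $(x,y^k)$ is a saddle point there too. Symmetrically, $(x^k,y)$ is a saddle point on $X(\ell_1^k)\times Y$.

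Consider the positive plans
$$\hat x^k=(1-\epsilon_k)x+\epsilon_kx^k,\qquad \hat y^k=(1-\epsilon_k)y+\epsilon_ky^k.$$
The plan $y$ is a best response to both $x$ and $x^k$, hence to $\hat x^k$. The plan $y^k$ is an $\ell_2^k$-response to both $x$ and $x^k$, hence to $\hat x^k$. So each mistake $\sigma$ against $\hat x^k$ has $y[\sigma]=0$ and $y^k[\sigma]=\ell_2^k[\sigma]$. By (5),
$$\hat y^k[\sigma]=\epsilon_k\,y^k[\sigma]\le\epsilon_k^2\,y^k[p(\sigma)]\le\epsilon_k\,\hat y^k[p(\sigma)].$$
Thus $\hat y^k$ is an $\epsilon_k$-quasi-perfect response to $\hat x^k$. By symmetry, $\hat x^k$ is one to $\hat y^k$.

If $x[p(I)]>0$, the behavior of $\hat x^k$ at $I$ converges to that of $x$. Otherwise it equals that of $x^k$, which converges to that of $\pi_1'$. The same holds for Player 2, so these profiles converge to $(\pi_1,\pi_2)$. Their plans converge to $(x,y)$. □

## B Sequential dominance and the proof of Theorem 1

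**B.1 A linear description of guarantees.** For $z\in X$ and $w\in\mathbb R^{\Sigma_2}$, we have $w\le g_z$ if and only if there is a vector $v$ with
$$s:=A^\top z-F_2^\top v\ge0,\qquad w[\sigma]\le f_2^\top v+\sum_{\tau\preceq\sigma}s[\tau]\quad\text{for all }\sigma.\tag{6}$$
Indeed, $u(z,y)=f_2^\top v+s^\top y$ on $Y$, so (6) implies $w\le g_z$ by (3). Conversely, give the root equation the multiplier $q_z[\varnothing]$, and give the equation at $I$ the multiplier $\min_aq_z[Ia]$. Then $f_2^\top v=r_z[\varnothing]$, $s[\varnothing]=0$, and $s[Ia]=r_z[Ia]$, so the bound in (6) equals $g_z[\sigma]$.

In particular, $W=\{w:w\le g_z\text{ for some }z\in X\}$ is a polyhedron.

**B.2 Analysis of procedure (4).** By induction, $T_k$ and $S_k$ increase with $k$, and $P_k$ decreases. So $K\le|\Sigma_2|$. A nonempty sequence in $S_k$ has its parent in $S_{k-1}$, so each $S_k$ is closed under prefixes. Since $S_K=S_{K-1}$, the set $T_K\setminus S_K$ consists exactly of the minimal sequences outside $S_K$.

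The second part of the next lemma combines two classical ideas: supporting an undominated point by positive weights [1], and merging a hierarchy of weights by powers of a small parameter [2].

**Lemma 4.** *(i) If $S_K\ne\Sigma_2$, then some $\bar z\in P_K$ has $g_{\bar z}>g_x$ on all of $T_K\setminus S_K$. Every such plan sequentially dominates $x$.*

*(ii) If $S_K=\Sigma_2$, then there are a vector of polynomials $\ell(t)$ and a constant $C$ such that, for all small $t>0$, $\ell(t)$ is $Ct$-graded and $x$ maximizes $\phi_{\ell(t)}$ on $X$.*

*Proof.* (i) For each $\sigma\in T_K\setminus S_K$, some plan in $P_K$ has a larger guarantee than $x$ at $\sigma$. By concavity, the average $\bar z$ of these plans is as required. The guarantees of any such plan agree with $g_x$ on $S_K$. So the minimal sequences at which they differ are those of $T_K\setminus S_K$, where they are larger.

(ii) Here $S_0=\{\varnothing\}$, since otherwise the procedure would have stopped with $S_K$ empty. Fix $0\le k\le K$, and consider the linear program
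$$\max\Big\{\sum_{\sigma\in S_k}w[\sigma]\ :\ w\in W,\ \ w[\sigma]\ge g_x[\sigma]\text{ for all }\sigma\in T_k\Big\}.\tag{7}$$
By the definition of $S_k$, the vector $g_z$ is optimal for every $z\in P_k$, including $z=x$.

Let $\mu\ge0$ be optimal dual multipliers for the constraints indexed by $T_k$, extended by zero. Then $g_x$ maximizes $(\mathbf 1_{S_k}+\mu)^\top w$ on $W$. Each constraint indexed by $T_k\setminus S_k$ is slack at some optimal solution, so its multiplier is zero. Normalizing gives a probability vector $\lambda_k$, with support exactly $S_k$, such that $x$ maximizes $\lambda_k^\top g_z$ over $z\in X$.

For $0<t\le1/2$, put
$$\lambda(t)=\Big(1-\sum_{k=1}^Kt^k\Big)\lambda_0+\sum_{k=1}^Kt^k\lambda_k,\qquad \ell(t)[\sigma]=\sum_{\tau\succeq\sigma}\lambda(t)[\tau].$$
Then $\ell(t)[\varnothing]=1$. By (3), $\phi_{\ell(t)}(z)=\lambda(t)^\top g_z$, which $x$ maximizes.

Let $\kappa(\sigma)$ be the least $k$ with $\sigma\in S_k$. We have $\kappa(p(\sigma))<\kappa(\sigma)$ for $\sigma\ne\varnothing$. Hence $\ell(t)[\sigma]=\Theta(t^{\kappa(\sigma)})$, and $\ell(t)[\sigma]/\ell(t)[p(\sigma)]=O(t)$. □

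**B.3 Proof of Theorem 1.** We show that each of (a)–(d) is equivalent to the following condition.

> (∗) For every $\epsilon\in(0,1/B]$, there is an $\epsilon$-graded $\ell$ such that $x$ maximizes $\phi_\ell$ on $X$.

By Lemma 1, maximizing $\phi_\ell$ means being optimal on $X\times Y(\ell)$.

*Each of (a), (b), and (c) implies (∗).* Let $(x^k,y^k)$ be the plans of the profiles that define the equilibrium, with $x^k\to x$ and $\epsilon_k\to0^+$. For large $k$, Lemma 2(ii) shows that $x$ is a best response to $y^k$. Moreover, $y^k$ is an $\epsilon_k$-quasi-perfect response to $x$ itself. This follows from Lemma 2(i) in cases (a) and (b), and from Lemma 2(iii) in case (c).

Given $\epsilon$, take such a $k$ with $\epsilon_k\le\epsilon^D$, and write $y=y^k$. Let $j(\sigma)=0$ if $\sigma$ is empty or a mistake against $x$, and let $j(\sigma)=j(p(\sigma))+1$ otherwise. Put
$$\ell[\sigma]=\epsilon^{j(\sigma)}y[\sigma].$$
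If $\sigma\ne\varnothing$ is not a mistake, then $\ell[\sigma]/\ell[p(\sigma)]=\epsilon\,y[\sigma]/y[p(\sigma)]\le\epsilon$. If it is a mistake, the ratio is at most $\epsilon_k\epsilon^{-(D-1)}\le\epsilon$. So $\ell$ is $\epsilon$-graded. Also $y\ge\ell$, with equality on mistakes. By Lemma 1, $(x,y)$ is a saddle point on $X\times Y(\ell)$, which gives (∗).

*(∗) implies (d).* Suppose that $z$ sequentially dominates $x$, and let $\Delta=r_z-r_x$. By (3), the minimal sequences at which $\Delta$ is nonzero are the minimal ones at which $g_z-g_x$ is nonzero, and the two vectors agree there. So $\Delta$ has a positive entry, and each negative entry has a proper prefix with a positive entry.

Let $m$ be the least positive entry of $\Delta$. Given an $\epsilon$-graded $\ell$, let $L$ be the largest value of $\ell[\sigma]$ with $\Delta[\sigma]>0$. Then $\ell[\tau]\le\epsilon L$ whenever $\Delta[\tau]<0$, so
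$$\phi_\ell(z)-\phi_\ell(x)\ge L\,(m-\epsilon\|\Delta\|_1).$$
For $\epsilon<m/\|\Delta\|_1$ this is positive for every such $\ell$, contradicting (∗).

*(d) implies (∗).* Lemma 4(i) gives $S_K=\Sigma_2$, and Lemma 4(ii) then gives (∗).

In the remaining steps, fix $\epsilon_k\to0^+$ and $\epsilon_k$-graded vectors $\ell^k$ that witness (∗).

*(∗) implies (a).* Let $y^k$ be optimal on $X\times Y(\ell^k)$. Then $x$ is a best response to $y^k$, and $y^k$ is an $\epsilon_k$-quasi-perfect response to $x$ by Lemma 1. Fix a strategy with plan $x$ and take a convergent subsequence of the strategies $y^k$.

*(∗) implies (b).* Let $y$ satisfy the analogue of (∗) for Player 2. Such a plan exists, because a QPE exists and (b) implies (∗). Take witnesses for both players, and saddle points of the games in which both are perturbed. Along a subsequence, their strategies converge. Lemma 3 gives a QPE with plans $(x,y)$.

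Since $y$ was arbitrary, this also shows that every pair of plans satisfying (∗) is induced by a QPE. The converse holds because (b) implies (∗) for each player. This proves the product statement.

*(∗) implies (c).* Fix $\delta\in(0,1)$. For each $k$, consider pairs $(z,\beta)$, where $z\in X$ and $\beta$ is a strategy of Player 2. Map $(z,\beta)$ to the set of pairs $(z',\beta')$ such that:

- $z'$ is a best response to $y_{\ell^k,\beta}$;
- $\beta'$ vanishes on the actions that are locally suboptimal at $((1-\delta)x+\delta z,\ y_{\ell^k,\beta})$.

These sets are nonempty and convex. The graph is closed, because $y_{\ell^k,\beta}\ge\ell^k>0$ makes the behavior of $y_{\ell^k,\beta}$ continuous in $\beta$. By Kakutani's theorem there is a fixed point $(z^k,\beta^k)$. Put $x^k=(1-\delta)x+\delta z^k$ and $y^k=y_{\ell^k,\beta^k}$. By (5), $y^k$ is an $\epsilon_k$-perfect response to $x^k$.

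Pass to a subsequence with $z^k\to z$, put $\bar x=(1-\delta)x+\delta z$, and let $k$ be large. By Lemma 2(iii), $\beta^k$ vanishes on all mistakes against $\bar x$. So $y^k$ is an $\ell^k$-response to $\bar x$, and
$$u(\bar x,y^k)=\phi_{\ell^k}(\bar x)\le\phi_{\ell^k}(x)\le u(x,y^k).$$
It follows that $u(z,y^k)\le u(x,y^k)$. By Lemma 2(ii), $z$ is a best response to $y^k$, so $x$ is one too. Therefore $x^k$, a mixture of $x$ and $z^k$, is a best response to $y^k$.

We have obtained profiles as in the definition of one-sided EFPE, with arbitrarily small $\epsilon_k$ and with $\|x^k-x\|_\infty\le\delta$. Choose one with $\epsilon_k\le\delta$ for each $\delta$, let $\delta\to0$, and take a convergent subsequence of strategies. This proves (c). □

## C Proof of Theorem 2

The machine's own trembles may push it away from $x$. We offset this by letting the opponent's trembles depend on the machine's plan, so that a mistake becomes more likely when the machine punishes it less than $x$ does.

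Let $\ell^k$ be $\epsilon_k$-graded witnesses of (∗) for $x$, with $\epsilon_k\to0^+$ and $3\epsilon_k\le1/B$. Let $M=1+\max_{z\in X}\|r_z-r_x\|_\infty$. For $z\in X$, put $\ell^k_z[\varnothing]=1$ and
$$\ell^k_z[\sigma]=\ell^k[\sigma]\Big(1-\frac{r_z[\sigma]-r_x[\sigma]}{2M}\Big)\qquad(\sigma\ne\varnothing).$$
The factor in parentheses lies in $[1/2,3/2]$. So $\ell^k_z$ is $3\epsilon_k$-graded, and it is continuous in $z$.

*Step 1: both players tremble.* Fix $k$ and $\eta\in(0,1/B)$. Consider pairs $(\pi,\beta)$, where $\pi$ is a strategy of Player 1 with all probabilities at least $\eta$, and $\beta$ is a strategy of Player 2. Let $z$ be the plan of $\pi$, and let $y=y_{\ell^k_z,\beta}$. Map $(\pi,\beta)$ to the set of pairs $(\pi',\beta')$ in the same domain such that:

- $\pi'$ equals $\eta$ on Player 1's locally suboptimal actions in the profile $(\pi,y)$;
- $\beta'$ vanishes on Player 2's locally suboptimal actions in that profile.

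These sets are nonempty and convex, and the graph is closed, so Kakutani's theorem gives a fixed point. There, $\pi$ is an $\eta$-perfect response to $y$. By (5), $y$ is a $3\epsilon_k$-perfect response to $\pi$.

*Step 2: the machine's trembles vanish.* With $k$ fixed, let $\eta\to0$ along a subsequence on which the fixed points converge, say to $(\pi^k,\beta^k)$. Let $z^k$ be the plan of $\pi^k$, and put $\tilde\ell^k=\ell^k_{z^k}$ and $y^k=y_{\tilde\ell^k,\beta^k}$.

By continuity, $\pi^k$ and $\beta^k$ vanish on the locally suboptimal actions of the profile $(\pi^k,y^k)$. So $y^k$ is a $3\epsilon_k$-perfect response to $z^k$. Induction from the leaves shows that Player 1's values under $\pi^k$ equal its optimal continuation values against $y^k$. So $z^k$ is a best response to $y^k$.

*Step 3: the opponent's trembles vanish.* Pass to a subsequence on which the strategies $(\pi^k,y^k)$ converge to $(\pi_1,\pi_2)$, and let $z$ be the plan of $\pi_1$. For each $k$, Step 1 provides a profile of mutual $3\epsilon_k$-perfect responses within distance $1/k$ of $(\pi^k,y^k)$. Hence $(\pi_1,\pi_2)$ is an EFPE.

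Let $k$ be large. By Lemma 2(ii), $z$ is a best response to $y^k$. By Lemma 2(iii), $\beta^k$ vanishes on all mistakes against $z$, so $y^k$ is an $\tilde\ell^k$-response to $z$. By Lemma 1, the profiles $(\pi_1,y^k)$ show that $(\pi_1,\pi_2)$ is a one-sided QPE. Also, $(z,y^k)$ is a saddle point on $X\times Y(\tilde\ell^k)$, so $z$ maximizes $\phi_{\tilde\ell^k}$.

*Step 4: payoff equivalence.* Put $\Delta=r_z-r_x$ and $\Delta^k=r_{z^k}-r_x$. Since $z$ maximizes $\phi_{\tilde\ell^k}$ and $x$ maximizes $\phi_{\ell^k}$,
$$\Delta^\top\tilde\ell^k\ \ge\ 0\ \ge\ \Delta^\top\ell^k.\tag{8}$$
Subtracting gives
$$\sum_{\sigma\ne\varnothing}\ell^k[\sigma]\,\Delta^k[\sigma]\,\Delta[\sigma]\le0.$$
Since $\Delta^k\to\Delta$, for large $k$ every term with $\Delta[\sigma]\ne0$ is strictly positive. The other terms are zero. Thus $\Delta[\sigma]=0$ for all $\sigma\ne\varnothing$, and (8) then gives $\Delta[\varnothing]=0$. By (2), $z$ and $x$ are payoff-equivalent. □

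## D Details of the computational results

**D.1 Proof of Theorem 3.** We use the fact that optimal solutions, dual multipliers, and optimal bases of rational linear programs can be computed in polynomial time [17].

*(i)* By Lemma 4 and the equivalence of (d) and (∗), we have $x\in Q_1$ if and only if $S_K=\Sigma_2$. To compute $S_k$, maximize $g_z[\sigma]$ over $P_k$ for each $\sigma\in T_k$. By (6), each maximization is a linear program whose data come only from the game and $g_x$. There are at most $|\Sigma_2|+1$ rounds. By Theorem 1, a pair of plans is tested by testing each plan separately.

*(ii)* The last round of (4) yields the plan $\bar z$ of Lemma 4(i). Let
$$R=\{z\in X:g_z[\sigma]\ge g_{\bar z}[\sigma]\text{ for all }\sigma\in T_K\}\subseteq P_K.$$
Every plan in $R$ sequentially dominates $x$, by Lemma 4(i). Let $x'\in R$ lexicographically maximize the sums $\sum_{|\sigma|=j}g_z[\sigma]$ for $j=0,\dots,D$. By (6), this takes $D+1$ linear programs. Each optimizes over a face of one fixed polyhedron, so bit lengths remain polynomial.

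Suppose that $z$ sequentially dominates $x'$. We show by induction on $k\le K$ that $g_z=g_{x'}=g_x$ on $S_k$. Assume this for $S_{k-1}$. All proper prefixes of a sequence $\sigma\in T_k$ lie in $S_{k-1}$, so dominance gives
$$g_z[\sigma]\ge g_{x'}[\sigma]\ge g_{\bar z}[\sigma]\ge g_x[\sigma].$$
Thus $z,x'\in P_k$, which completes the induction. For $k=K$, the same inequalities show that $z\in R$.

Now take the least length at which $g_z$ and $g_{x'}$ differ. Every difference at that length occurs at a minimal sequence, and so favors $z$. This contradicts the choice of $x'$. Hence $x'\in Q_1$.

*(iii)* Solving the duals of (7) for both players gives the polynomial vectors $\ell_2(t)$ for $x$ and $\ell_1(t)$ for $y$ of Lemma 4(ii). Their degrees and coefficient lengths are polynomial. By Lemma 3, it suffices to compute a behavioral limit of saddle points on $X(\ell_1(t))\times Y(\ell_2(t))$. We do so by the stable-basis argument of [15, 4].

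By duality, Player 1's optimal plans in that game are the $z$-components of the solutions of
$$\max\big\{f_2^\top v+\ell_2(t)^\top(A^\top z-F_2^\top v)\ :\ A^\top z\ge F_2^\top v,\ \ F_1z=f_1,\ \ z\ge\ell_1(t)\big\}.$$
Put this program in standard form. Its constraint matrix does not depend on $t$. By Cramer's rule, the basic variables and reduced costs of every basis are polynomials in $t$, with one polynomial bound on all their degrees and coefficient lengths.

So we can compute $t_0>0$, of polynomial bit length, such that each of these polynomials has constant sign on $(0,t_0]$, and such that both $\ell_i(t)$ are $1/B$-graded there. An optimal basis at $t_0$ is then optimal throughout $(0,t_0]$. It gives an optimal plan $z(t)$ with polynomial entries. The limit of each ratio $z(t)[Ia]/z(t)[p(I)]$ is read from the lowest-order terms.

Do the same for Player 2. The two optimal plans form a saddle point for all small $t$, and Lemma 3 gives the required QPE. □

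**D.2 Proof of Proposition 1.** We reduce from positive one-in-three satisfiability, which is NP-complete [16]. An instance is a nonempty family of three-element subsets $C$ of $\{1,\dots,n\}$. The question is whether some $\xi\in\{0,1\}^n$ has $\sum_{i\in C}\xi_i=1$ for every $C$.

Nature draws $i$ uniformly and shows it to Player 1, who chooses $\mathsf t$, $\mathsf f$, or $\mathsf h$. For a plan $x$, put
$$\xi_i=x[i\mathsf t]+\tfrac13x[i\mathsf h],\qquad h=\frac1n\sum_i x[i\mathsf h].$$
Player 2 then moves without observing anything. Any affine function $c_0+\sum_{i,a}c_{ia}x[ia]$ can be made the expected payoff of a terminal choice of Player 2, by using the leaf payoffs $c_0+nc_{ia}$. Give Player 2 the following actions:

- for each $C$, two actions with payoffs $\pm(\sum_{i\in C}\xi_i-1)$;
- for each $i$, two actions with payoffs $\xi_i$ and $1-\xi_i$;
- an action $\star$, followed by a second choice between the payoffs $h$ and $2-h$.

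Let $y^0$ choose $\star$ and then $2-h$, and let $\theta=2$. We have
$$g_x[\varnothing]=-\max_C\Big|\sum_{i\in C}\xi_i-1\Big|,\qquad g_x[\star]=h.$$
Always playing $\mathsf h$ gives $g_x[\varnothing]=0$, so the game has value 0.

Suppose that the instance has a solution, and let $x$ be the corresponding pure plan using $\mathsf t$ and $\mathsf f$. A plan that sequentially dominates $x$ must have guarantee 0 at $\varnothing$, and therefore no smaller guarantee than $x$ at any first action. So it has the same vector $\xi$. As $\xi\in\{0,1\}^n$, it equals $x$, which is impossible. Hence $x\in Q_1$, and $u(x,y^0)=2$.

Conversely, let $x\in Q_1$ have $u(x,y^0)\ge2$. Then $h=0$. Since $x$ is optimal, $\sum_{i\in C}\xi_i=1$ for every $C$. Suppose that $0<\xi_i<1$ for some $i$. For small $\gamma>0$, move probability $\gamma/3$ from $\mathsf t$ and $2\gamma/3$ from $\mathsf f$ to $\mathsf h$ at $i$. This preserves $\xi$ and raises $h$. So $\star$ is the only minimal sequence whose guarantee changes, and that guarantee rises. This contradicts $x\in Q_1$. Hence $\xi\in\{0,1\}^n$ solves the instance. □
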